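# A Sensitivity Analysis for Causal Decompositions with Concealed Group Membership: Sharp Bounds from Repeated Self-Reports

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal decomposition analysis asks how much of a disparity would disappear if an exposure were equalized across groups. Its sensitivity analyses take the group labels as correct. For sexual minority youth the label is a disclosure, which may depend on the very exposure and outcome under study. We consider the decomposition for the true minority population when the identity question is asked $T$ times. Reporting may depend arbitrarily on covariates, exposure and outcome. It may also depend, to a bounded extent, on a latent variable given which the reports are independent.

Suppose first that concealment is the only error and that the disclosure odds lie in specified ranges with endpoint ratios $\Gamma_t$. We find the identified set for the membership probability in closed form. For a binary outcome, finitely many allowable strata and atomless covariates, we obtain a formula for sharp bounds on the decomposition, with or without unmeasured confounding. If the exposure is ignorable in the true minority and membership probabilities are at most one half, both components are identified to within $4\prod_t(\Gamma_t-1)/(\Gamma_t+1)$, however rare disclosure is. This is optimal up to an absolute constant.

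Suppose next that the reporting rates are unknown and the latent variable moves them by at most $\varepsilon$. Under ignorability and uniform positivity and separation conditions, the worst-case width has exact order $\varepsilon^T$ under concealment ($T\ge2$) and $\varepsilon^{\lceil T/2\rceil}$ when false reports also occur ($T\ge3$). For binary outcomes and finitely many allowable strata, a weighted estimator attains the corresponding minimax rate, given regression estimates that converge at rate $n^{-1/4}$.

## 1 Introduction

Sexual minority youth report suicidal ideation far more often than their peers, and researchers want to know which interventions would narrow the gap. Causal decomposition analysis screens a candidate by splitting the disparity into a *disparity reduction*, removed by equalizing an exposure, and a *residual disparity* [1].

Shen et al. [2] applied this approach to parental support in the Adolescent Brain Cognitive Development (ABCD) Study. They estimated a disparity of 0.251 and a reduction of 0.04. After a sensitivity analysis for unmeasured confounding, they concluded that the benefit of intervening is at most modest.

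Such a conclusion also depends on who is counted in the minority group. Sexual minority identity is underreported [3], and some adolescents may claim it falsely [4]. A child with unsupportive parents has an evident reason not to disclose. Concealment can therefore remove from the minority sample the children whom the intervention would help most, and place them in the reference group. This distorts the target population, its outcome regression and the intervention itself.

The analysis in [2] reduces answers from four assessments to a single label. We show that the pattern of those answers can be used to bound the resulting error, and we determine how far it can take us.

**Methodological contributions.** Throughout, the reports are independent given true membership, the other observed variables and a latent variable of bounded influence.

1. Under concealment with specified ranges for the disclosure odds, we characterize the compatible minority populations in closed form (Theorem 1). For binary outcomes, finitely many allowable strata and atomless covariates, we derive sharp bounds that allow for concealment and confounding together (Theorem 2).
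2. Under ignorability and a cap on prevalence, we prove a product law: the worst-case width gains a factor $(\Gamma_t-1)/(\Gamma_t+1)$ from each report (Theorem 3). Exponential decay survives unknown baseline odds or bounded first-order carryover between reports (Corollary 1).
3. With unknown error rates and no validation sample, we find the exact order of the identification error under ignorability, positivity and separation conditions. Allowing false reports roughly halves its exponent. Under further conditions, a weighted estimator is minimax rate optimal (Theorem 4).

**Substantive contributions.** In a hypothetical population without confounding, we show that concealment can make an intervention that removes 32% of a disparity appear to remove 4%. Four reports are enough to rule out the smaller figure. We do not reanalyze the ABCD data.

Section 2 gives background. Section 3 introduces the sensitivity model, and Section 4 studies how repeated reports combine. Section 5 presents the example and Section 6 concludes. Proofs are in the Appendix.

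## 2 Background

### 2.1 Setup and notation

Let $G\in\{0,1\}$ be true minority status, $Z\in\{0,1\}$ the exposure and $Y=Y(Z)\in[0,1]$ the outcome. The covariates $X$ include the *allowable* covariates $X^A$, within whose levels the exposure is equalized [1]. Write $W=(X,Z,Y)$.

We observe independent copies of $(W,D)$, where $D\in\{0,1\}^T$ and $D_t=1$ means that minority status is reported on occasion $t$. We do not observe $G$. Define the membership probability
$$q(W)=P(G=1\mid W).$$
Let $e_0(X^A)=P(Z=1\mid G=0,X^A)$, $e_1(X)=P(Z=1\mid G=1,X)$ and $m_z(X)=E[Y\mid G=1,X,Z=z]$. The estimands are built from
$$\mu_g=E[Y\mid G=g],\qquad \mu_{R_0}=E[e_0Y(1)+(1-e_0)Y(0)\mid G=1].$$
We write $\theta$ for either the disparity reduction $\mu_1-\mu_{R_0}$ or the residual disparity $\mu_{R_0}-\mu_0$. Every statement about $\theta$ applies to both.

We always assume that $0<P(Z=1\mid X)<1$ and that $0<q\le\bar q$ for a specified $\bar q<1$.

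**Assumption 1 (Ignorability in the true minority).** $Y(z)\perp Z\mid G=1,X$ for $z=0,1$.

Under Assumption 1, $\mu_{R_0}=E[e_0m_1+(1-e_0)m_0\mid G=1]$. The laws of $W$ in the two groups are proportional to $q\,dP_W$ and $(1-q)\,dP_W$. Hence $\theta=\theta(q)$ is determined by $q$ and the observed law.

### 2.2 Related literature

**Sensitivity analysis.** Existing analyses for decompositions [2,5] and for mediation [6,7] address confounding when the group or treatment is correctly recorded. We use the marginal sensitivity model (MSM) [8,9] for confounding. When membership is known, the confounding bounds in Theorem 2 are those of Dorn and Guo [10].

**Misclassification.** Jiang and VanderWeele [11] study mediation with a misclassified exposure. Bounds under misclassified or missing labels exist for other estimands [12–14], and Xin et al. [15] examine proxy labels in regression audits. We know of no sharp bounds for causal decompositions with misreported groups.

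**Repeated reports.** Three conditionally independent reports identify a two-class model [16]. Robust versions of this result bound the error in terms of the perturbation of the contingency table [17].

Under concealment alone, the reports form a capture–recapture table. Fienberg [18] fills its missing cell by excluding the highest-order interaction, and Link [19] shows that unrestricted heterogeneity prevents identification. Das et al. [20] give doubly robust estimators when two lists are independent given covariates. Our imputed label for $T=2$ has the form that appears in their influence function. Alternating sums for unseen mass go back to Good and Toulmin [21].

The closest antecedent of our exponential bounds is in panel data. Davezies et al. [22] use moment problems and polynomial approximation for a scalar fixed effect in a logit model. Our latent variable may move each report's probability separately and in either direction.

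## 3 Sensitivity model

**Assumption 2 (Reporting).** There is a latent variable $U$ such that $D_1,\dots,D_T$ are independent given $(G,W,U)$.

Write $d^*_{gt}=P(D_t=1\mid G=g,W,U)$. The variable $U$ may contain persistent traits and serially dependent shocks, and it may be associated with $W$ in any way. Assumption 2 alone is vacuous, since one can take $U=D$. Its content comes from limiting the influence of $U$.

For specified functions $\ell_t(W)>0$ and constants $\Gamma_t>1$, put $u_t=\Gamma_t\ell_t$. The *concealment model* is
$$d^*_{0t}=0,\qquad \ell_t(W)\le\frac{d^*_{1t}}{1-d^*_{1t}}\le u_t(W),\qquad t=1,\dots,T. \tag{1}$$

When $T\ge2$, the ranges can be located from the data. For any $s\ne t$, define
$$o_t(W)=\frac{P(D_t=1,D_s=1\mid W)}{P(D_t=0,D_s=1\mid W)}. \tag{2}$$
This is the true disclosure odds if $U$ has no influence. Choosing the range $[o_t/\sqrt{\Gamma_t},\,o_t\sqrt{\Gamma_t}]$ makes (1) an MSM for disclosure.

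### 3.1 Identification of the minority population

For $S\subseteq\{1,\dots,T\}$, let $p(S\mid W)$ be the probability of reporting on exactly the occasions in $S$. Let $v(W)=1-p(\emptyset\mid W)$, which is positive under (1). Then $q=v+h$, where $h=P(G=1,D=0\mid W)$ is the hidden mass.

For $J\subseteq\{1,\dots,T\}$, set $c_{Jt}=\ell_t$ if $t\in J$ and $c_{Jt}=u_t$ otherwise. Define
$$H_J(W)=\sum_{S\ne\emptyset}(-1)^{|S|+1}\frac{p(S\mid W)}{\prod_{t\in S}c_{Jt}(W)},$$
$$q_-=v+\max_{|J|\text{ even}}H_J,\qquad q_+=\min\Big\{\bar q,\ v+\min_{|J|\text{ odd}}H_J\Big\}.$$

**Theorem 1 (Sharp membership bounds).** *A measurable function $q$ is compatible with the observed law, Assumption 2 and model (1) if and only if $q_-\le q\le q_+$ almost surely. If Assumption 1 is also imposed, the identified set for $\theta$ is $\{\theta(q):q_-\le q\le q_+\}$.*

The model is thus refuted exactly when $q_->q_+$ with positive probability. This gives a check on proposed values of $\Gamma_t$.

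### 3.2 Sharp bounds under concealment and confounding

Let $Y$ be binary. In this subsection we replace Assumption 1 by the MSM with parameter $\Lambda\ge1$. That is, for $z=0,1$, the odds ratio between $P(Z=1\mid G=1,X,Y(z))$ and $e_1(X)$ lies in $[\Lambda^{-1},\Lambda]$. The intervention still depends only on $X^A$, so the unmeasured confounder is non-allowable.

Write $f_{zy}(x)=P(Z=z,Y=y\mid X=x)$, and let a subscript $+$ denote summation. Let $K(x)$ be the set of $(a,c)\in\mathbb R^4\times\mathbb R^2$ such that
$$f_{zy}\,q_-(x,z,y)\le a_{zy}\le f_{zy}\,q_+(x,z,y)$$
and, with $m_z=a_{z1}/a_{z+}$,
$$\max\{m_z/\Lambda,\ 1-\Lambda(1-m_z)\}\le c_z\le\min\{\Lambda m_z,\ 1-(1-m_z)/\Lambda\}. \tag{3}$$
Here $a_{zy}$ represents the minority mass in a cell. The number $c_z$ represents the mean of $Y(z)$ among minority members with exposure $1-z$.

Fix coefficients $\beta_1,\beta_R,\beta_0$. For a candidate prevalence $\pi\in(0,1)$ and a candidate reference propensity $e=e(x^A)\in[0,1]$, put
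$$L=\frac{\beta_1a_{+1}+\beta_R\{e(a_{11}+a_{0+}c_1)+(1-e)(a_{01}+a_{1+}c_0)\}}{\pi}+\frac{\beta_0(f_{+1}-a_{+1})}{1-\pi}.$$

**Theorem 2 (Sharp decomposition bounds).** *Suppose that Assumption 2, model (1) and the MSM hold, $Y$ is binary, $X^A$ takes finitely many values and the law of $X$ is atomless. The identified set for $\beta_1\mu_1+\beta_R\mu_{R_0}+\beta_0\mu_0$ is an interval with upper endpoint*
$$\sup_{\pi,e}\ \inf_{\lambda,\gamma}\ E\max_{(a,c)\in K(X)}\Big[L+\lambda(a_{++}-\pi)+\gamma(X^A)\big\{f_{1+}-a_{1+}-e\,(1-a_{++})\big\}\Big], \tag{4}$$
*where $\lambda$ is real and $\gamma$ is a real function of $X^A$. If $X$ has atoms, (4) remains a valid upper bound.*

Negating the coefficients gives minus the lower endpoint. Once the ratio $a_{1+}/a_{0+}$ is fixed, the inner problem is a small linear program in $a$ and the products $a_{z+}c_z$. The multiplier $\gamma$ accounts for the change in the intervention when concealed members leave the reference group.

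## 4 Amplification across repeated reports

### 4.1 Worst-case width as a product

Define
$$\rho=\prod_{t=1}^T\frac{\Gamma_t-1}{\Gamma_t+1}.$$

**Theorem 3 (Product law).** *Suppose that Assumptions 1 and 2 and model (1) hold.*

*(a) Any two compatible hidden masses satisfy $|h-h'|\le\rho(h+h')$. Equality is attained for some observed law.*

*(b) The identified set for $\theta$ has width at most $4\rho\max\{1,\bar q/(1-\bar q)\}$. For $\bar q\le1/2$ this is $4\rho$.*

*(c) There is an absolute constant $c>0$ such that, for every $T$, all $\Gamma_t>1$ and every $\bar q\ge1/2$, some choice of $\ell_t$ and observed law gives width at least $c\rho$.*

The bound involves neither the disclosure rates nor the degree of overlap. It holds even if almost every minority member conceals on all $T$ occasions.

By part (a), the $T$ reports act on the hidden mass like a single report with parameter $\Gamma_{\mathrm{eff}}=(1+\rho)/(1-\rho)$. Four reports with $\Gamma_t=2$ give $\Gamma_{\mathrm{eff}}=1.025$. For two reports,
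$$\Gamma_{\mathrm{eff}}=\frac{\Gamma_1\Gamma_2+1}{\Gamma_1+\Gamma_2}.$$
This is the amplification formula of Rosenbaum and Silber [23], which arises there for a confounder's associations with treatment and outcome.

Collapsing the reports loses this gain. If only $1(D\ne0)$ is kept, $h$ can equal either $v/\{\prod_t(1+u_t)-1\}$ or $v/\{\prod_t(1+\ell_t)-1\}$, unless the cap $\bar q$ binds. These values differ by a factor of at least $\min_t\Gamma_t$ for every $T$.

**Corollary 1.** *The bound in Theorem 3(b) extends to each of the following settings.*

*(a) If $T\ge2$ and the functions $\ell_t$ are unknown, it holds with $\Gamma_t^2$ in place of $\Gamma_t$.*

*(b) Suppose that, given $(G=1,W,U)$, the reports form a Markov chain. Let the disclosure odds be $\omega_t\in[\ell_t,u_t]$ when $t=1$ or $D_{t-1}=0$, and $\Theta_t\omega_t$ when $D_{t-1}=1$, where $1\le\Theta_t\le\Theta$. Then it holds with $16\Theta^3\Gamma_t$ in place of $\Gamma_t$.*

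### 4.2 Unknown error rates and false reports

We now drop the specified ranges and allow errors in both directions. Let $d_{gt}(W)=P(D_t=1\mid G=g,W)$, an unknown function. Fix $0<\eta\le1/8$ and $0\le\varepsilon\le1/4$, take $\bar q=1-\eta$, and suppose that
$$\eta\le q\le1-\eta,\qquad d_{1t}-d_{0t}\ge\eta,\qquad |d^*_{gt}-d_{gt}|\le\varepsilon. \tag{5}$$
We treat two cases, each with an exponent $k$ and a threshold $j$.

| Case | Restriction | Reports | $k$ | $j$ |
|---|---|---|---|---|
| Concealment | $d_{0t}=0$ | $T\ge2$ | $T$ | $1$ |
| Two-sided errors | none | $T\ge3$ | $\lceil T/2\rceil$ | $\lceil T/2\rceil$ |

For estimation we add the following condition.

**Assumption 3.** $Y$ is binary, $f_{zy}(X)\ge\eta$, and $X^A$ takes finitely many values, each with probability at least $\eta$.

Split a sample of size $2n$ in half. From the first half, obtain estimates $\hat f_{zy}\in[\eta,1]$ and probability vectors $\hat p(\cdot\mid w)$. Their error is
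$$s_n^2=E\|\hat f(X)-f(X)\|_1^2+E\|\hat p(\cdot\mid W)-p(\cdot\mid W)\|_1^2,$$
where the expectation covers both the first half and a new observation. Let $B(b)$ denote the product Bernoulli law with mean vector $b$. The estimator has three steps.

*Step 1: working rates.* At each $w$, choose a mixture $q'B(b_1)+(1-q')B(b_0)$ closest in $\ell_1$ to $\hat p(\cdot\mid w)$. Require $\eta\le q'\le1-\eta$ and $b_{1t}-b_{0t}\ge\eta$, and in the concealment case also $b_0=0$.

*Step 2: imputed label.* Set $\xi_t=(D_t-b_{0t})/(b_{1t}-b_{0t})$ and
$$\tilde G=\sum_{|S|\ge j}\ \prod_{t\in S}\xi_t\prod_{t\notin S}(1-\xi_t). \tag{6}$$
Under concealment this is $1-\prod_t(1-D_t/b_{1t})$. It may fall outside $[0,1]$ and is not truncated.

*Step 3: weighting.* Let $\hat q(w)$ be the mean of $\tilde G$ under $\hat p(\cdot\mid w)$, truncated to $[\eta,1-\eta]$. From $\hat a_{zy}=\hat f_{zy}\hat q$, form $\hat m_z=\hat a_{z1}/\hat a_{z+}$ and $\hat e_{1z}=\hat a_{z+}/\hat a_{++}$. Let
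$$\psi_z=\hat m_z+1(Z=z)(Y-\hat m_z)/\hat e_{1z}$$
be the usual augmented weighting score.

On the second half, estimate $\mu_1$ by the mean of $Y$ with weights $\tilde G$. Estimate $\mu_0$ and each $e_0(x^A)$ by the corresponding means with weights $1-\tilde G$. Finally, set
$$\hat\mu_{R_0}=\frac{\sum_i\tilde G_i\{\hat e_0(X_i^A)\psi_{1i}+(1-\hat e_0(X_i^A))\psi_{0i}\}}{\sum_i\tilde G_i}.$$
Let $\hat\theta$ be the relevant difference, truncated to $[-1,1]$ and set to zero if a denominator vanishes.

**Theorem 4 (Exact rates).** *In either case, consider the laws satisfying Assumptions 1 and 2 and condition (5). There are constants $c,C>0$, depending only on $T$ and $\eta$, with the following properties.*

*(a) The supremum over observed laws of the width of the identified set for $\theta$ lies between $c\varepsilon^k$ and $C\varepsilon^k$.*

*(b) Under Assumption 3, $E|\hat\theta-\theta|\le C(n^{-1/2}+\varepsilon^k+s_n^2)$.*

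*(c) Every estimator based on $2n$ observations has worst-case expected absolute error at least $c(n^{-1/2}+\varepsilon^k)$, even among laws that satisfy Assumption 3 and have constant $X$.*

Thus $\hat\theta$ attains the optimal rate whenever $s_n=O(n^{-1/4})$, and it does not use $\varepsilon$. With four reports and concealment only, root-$n$ estimation is possible exactly when $\varepsilon=O(n^{-1/8})$. With two-sided errors the requirement becomes $\varepsilon=O(n^{-1/4})$, and four reports give the same order as three.

### 4.3 Constructing confidence intervals

Under model (1) the allowance for bias is explicit. Put $c_t=(\ell_t+u_t)/2$ and replace Steps 1 and 2 by
$$\tilde G=1(D\ne0)\Big\{1-\prod_{t:D_t=1}(-1/c_t)\Big\}. \tag{7}$$
In Step 3, truncate $\hat q$ using $\eta(1-\rho)$ in place of $\eta$. Let $\hat\sigma/\sqrt n$ be the delta-method standard error computed from the second half.

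**Corollary 2.** *Fix a law satisfying Assumptions 1–3 and model (1), with $\eta\le q\le1/2$ and $\ell_t\ge\eta$. If $s_n=o(n^{-1/4})$ and the limit of $\hat\sigma$ is positive, then*
$$\hat\theta\pm\Big\{z_{1-\alpha/2}\frac{\hat\sigma}{\sqrt n}+\frac{4\rho}{2-\rho}\Big\}$$
*has asymptotic coverage at least $1-\alpha$ for $\theta$.*

## 5 Illustration: concealment among youth with poor parental support

Consider a hypothetical population with no covariates and no confounding, in which 10% belong to the minority.

- Parental support has prevalence 0.4 in the minority and 0.7 in the reference group.
- Minority youth have outcome risk 0.3 with support and 0.6 without it. Reference youth have risk 0.2 in either case.
- At each of four assessments, minority youth disclose independently, with probability 0.5 if supported and 0.1 otherwise.

| | True groups | Groups defined by any disclosure |
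|---|---|---|
| Disparity | 0.280 | 0.189 |
| Disparity reduction | 0.090 | 0.008 |
| Share removed | 32% | 4% |

The conventional analysis would discard parental support as a target.

Now suppose the analyst knows only the observed law. She computes (2) and allows a latent variable to halve or double each disclosure odds, so that $\Gamma_t=4$. If $h^\circ$ denotes the true hidden mass, then
$$H_J=h^\circ\{1-(-1)^{|J|}2^{-(4-|J|)}\}.$$
Theorem 1 gives $h\in[15h^\circ/16,\ 9h^\circ/8]$ in every cell. It follows that $e_0-e_1\in[0.286,0.324]$ and $m_0-m_1\in[0.268,0.332]$. The disparity reduction is the product of these two quantities, so its identified set lies within $[0.076,0.108]$.

## 6 Discussion

Repeated identity questions carry information about people who never disclose. Under our reporting models, that information controls the error of a decomposition even when disclosure depends strongly on the exposure and the outcome. Cohort studies should therefore retain the full pattern of answers.

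The assumptions have limits. Membership must be stable across the reports used, and $W$ must be measured correctly. Model (1) excludes people whose probability of disclosure is zero, and repetition says nothing about such people. Repeated reports also leave confounding bias in place, which is why Theorem 2 retains $\Lambda$.

Narrow identified sets need not be easy to estimate. The imputed labels can be highly variable when disclosure is rare, and the constants in Theorem 4 depend on $T$ and $\eta$. The best rate when $T$ grows with $n$ remains open. So does efficient inference for the exact endpoints in Theorem 2, since Corollary 2 uses a worst-case allowance.

## Appendix A: Proofs and Derivations

### A.1 Proof of Theorem 1

Condition on $W$ and suppress it. Let $\omega$ be the vector of disclosure odds, which lies in the box $\prod_t[\ell_t,u_t]$. Define
$$\nu(d\omega)=q\prod_t(1+\omega_t)^{-1}\,P(d\omega\mid G=1).$$
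Conditional independence and the absence of false reports give
$$\int d\nu=h,\qquad\int\prod_{t\in S}\omega_t\,d\nu=p(S)\quad(S\ne\emptyset). \tag{A1}$$

*Necessity.* The polynomial
$$\varphi_J(\omega)=\prod_{t\in J}(\omega_t/\ell_t-1)\prod_{t\notin J}(1-\omega_t/u_t)$$
is nonnegative on the box. Expanding it and using (A1),
$$0\le\int\varphi_J\,d\nu=(-1)^{|J|}(h-H_J).$$
Together with $q\le\bar q$, these inequalities say that $q_-\le q\le q_+$.

*Sufficiency.* Let $\omega^J$ be the corner with coordinates $u_t$ on $J$ and $\ell_t$ elsewhere. The polynomial $\varphi_J$ is positive at $\omega^J$ and zero at every other corner. Hence the $\varphi_J$ form a basis of the multilinear polynomials.

Given $q\in[q_-,q_+]$, put $h=q-v$. Let $\nu$ place the nonnegative mass $(-1)^{|J|}(h-H_J)/\varphi_J(\omega^J)$ at $\omega^J$. This measure gives the required integral to every basis element, so it satisfies (A1).

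Summing (A1) over $S$ shows that $q^{-1}\prod_t(1+\omega_t)\,\nu(d\omega)$ is a probability law. Draw $G$ with probability $q$. If $G=1$, draw $U=\omega$ from this law and then draw independent reports with odds $\omega$. If $G=0$, set $D=0$. The construction is measurable in $W$. It reproduces $p(S)$ for all nonempty $S$, and therefore also for $S=\emptyset$.

Finally, draw each missing potential outcome $Y(z)$ from the law of $Y$ given $(G,X,Z=z)$, using fresh randomness. Then Assumption 1 holds. ∎

### A.2 Proof of Theorem 2

By Bayes' rule, the MSM says that the likelihood ratio between the laws of $Y(z)$ given $Z=1-z$ and given $Z=z$, conditional on $(G=1,X)$, lies in $[\Lambda^{-1},\Lambda]$. This is (3) with
$$c_z=P(Y(z)=1\mid G=1,X,Z=1-z).$$
Any such $c_z$ can be used in the last step of A.1. Compatible laws therefore yield exactly the measurable selections $(a(x),c(x))\in K(x)$.

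A selection has prevalence $\pi$ and reference propensity $e$ if and only if
$$E[a_{++}-\pi]=0,\qquad E\big[1(X^A=x^A)\{f_{1+}-a_{1+}-e\,(1-a_{++})\}\big]=0\quad\text{for all }x^A. \tag{A2}$$
When (A2) holds, the target equals $E[L]$. This proves that (4) is an upper bound, with or without atoms.

Record each of the six coordinates by its relative position in its permitted interval. This writes $K(x)$ as the image of $[0,1]^6$ under a bounded map that is measurable in $x$ and continuous on the cube. Interpolating two selections linearly in the cube moves the target continuously, by dominated convergence. The identified set is therefore an interval.

We use the following standard fact. Let $\Phi(x,\zeta)\in\mathbb R^d$ be bounded, measurable in $x$ and continuous in $\zeta$ on a cube, and let $X$ be atomless. Then the set of vectors $E\Phi(X,\zeta(X))$, over measurable $\zeta$, is compact and convex [24]. By the measurable maximum theorem, a linear functional is maximized over this set by maximizing pointwise in $x$.

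Fix $(\pi,e)$ and apply this fact to the vector formed by $L$ and the integrands in (A2). The Lagrangian is affine in the expectation of this vector and affine in $(\lambda,\gamma)$. The minimax theorem [25] then equates the infimum in (4) with the maximum of $E[L]$ subject to (A2), both being $-\infty$ if (A2) is infeasible. Taking the supremum over $(\pi,e)$ completes the proof. ∎

### A.3 Two lemmas

**Lemma 1 (Stability).** *If $0<q,q'<1$ and $|q-q'|\le r\min\{q+q',\,2-q-q'\}$ almost surely, then $|\theta(q)-\theta(q')|\le4r$.*

*Proof.* We may assume $r<1$. Put $\kappa=(1+r)/(1-r)$. Both $q/q'$ and $(1-q)/(1-q')$ lie in $[\kappa^{-1},\kappa]$. Within either group, the odds of any event therefore change by a factor of at most $\kappa^2$. The same holds conditionally on any function of $W$.

Two probabilities whose odds ratio is at most $\kappa^2$ in either direction differ by at most $(\kappa-1)/(\kappa+1)=r$. So each of these laws moves by at most $r$ in total variation. In particular, each of $\mu_0,\mu_1,m_0,m_1,e_0$ changes by at most $r$.

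The function $e_0m_1+(1-e_0)m_0$ takes values in $[0,1]$ and changes by at most $2r$. Changing the law under which it is averaged adds at most $r$. Thus $\mu_{R_0}$ changes by at most $3r$, and $\theta$ by at most $4r$. ∎

**Lemma 2 (A test population).** *Let $X$ be constant and $f_{zy}=1/4$. In the cells $(z,y)=(0,0),(0,1),(1,0),(1,1)$, let $q$ equal $3/8,1/8,1/4,s$ respectively. There are absolute constants $c_0>0$ and $0<\delta_0\le1/8$ such that the values of $\theta$ at $s=1/4\pm\delta$ differ by at least $c_0\delta$ whenever $0\le\delta\le\delta_0$.*

*Proof.* Here $m_0=1/4$ and
$$m_1=\frac{s}{1/4+s},\quad e_1=\frac{1/4+s}{3/4+s},\quad e_0=\frac{7/4-s}{13/4-s},\quad \mu_1=\frac{1/8+s}{3/4+s},\quad\mu_0=\frac{15/8-s}{13/4-s}.$$
At $s=1/4$, the reduction $(e_1-e_0)(m_1-m_0)$ has derivative $1/6$ and the disparity has derivative $7/9$. The residual has derivative $11/18$. Both components are smooth with nonzero derivative, which gives the claim. ∎

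### A.4 Proof of Theorem 3 and Corollary 1

*Part (a).* Put $c_t=(\ell_t+u_t)/2$, and define $H$ like $H_J$ with $c_t$ in place of $c_{Jt}$. On the box, $|1-\omega_t/c_t|\le(\Gamma_t-1)/(\Gamma_t+1)$. By (A1),
$$|h-H|=\Big|\int\prod_t(1-\omega_t/c_t)\,d\nu\Big|\le\rho h. \tag{A3}$$
Since $H$ depends only on the observed law, $|h-h'|\le\rho(h+h')$.

For attainment, consider the signed measure
$$\sigma=\bigotimes_t\frac{u_t\,\delta_{\ell_t}-\ell_t\,\delta_{u_t}}{\ell_t+u_t}.$$
It has total mass $\rho$ and total variation norm $1$, and it integrates every nonconstant multilinear monomial to zero. Its positive and negative parts $\sigma_\pm$ therefore have masses $(1\pm\rho)/2$ and agree on those monomials. For small $\lambda>0$, the choices $\nu=\lambda\sigma_\pm$ give the same observed law and attain equality.

*Part (b).* By (a), $|q-q'|\le\rho(q+q')$. Also $q+q'\le\{\bar q/(1-\bar q)\}(2-q-q')$. Lemma 1 gives the result.

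*Part (c).* Choose constants $\ell_t$ so small that $\prod_t(1+u_t)\le3/2$. Then
$$v_0=\int\Big\{\prod_t(1+\omega_t)-1\Big\}\,d\sigma_+\le\tfrac12 .$$
Choose $\lambda\in[1/4,1/2]$ with $\lambda(1/2+v_0)=1/4$. The measures $\lambda\sigma_\pm$ give the same law of $D$, with $q=1/4\pm\lambda\rho/2\le1/2$.

Use this law in cell $(1,1)$ of the test population, and disclosure odds $\ell_t$ in the other cells. By Theorem 1, every $s$ with $|s-1/4|\le\rho/8$ is compatible. Apply Lemma 2 with $\delta=\delta_0\rho$.

*Corollary 1(a).* The ratio (2) is the mean of $\omega_t$ under weights proportional to $(1-d^*_{1t})d^*_{1s}$. It therefore lies in $[\ell_t,u_t]$. Every compatible law thus satisfies (1) with the observable range $[o_t/\Gamma_t,\ \Gamma_to_t]$, whose endpoint ratio is $\Gamma_t^2$.

*Corollary 1(b).* Given $(G=1,W,U)$, the probability of a pattern $d$ is proportional to
$$\prod_t(\omega_t\kappa_t)^{d_t}\prod_{t\ge2}\Theta_t^{d_{t-1}d_t},\qquad \kappa_t=\frac{1+\omega_{t+1}}{1+\Theta_{t+1}\omega_{t+1}}\in[\Theta^{-1},1],\quad\kappa_T=1.$$
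Take independent $V_t\in\{1/2,\,2\Theta_t-1\}$ with mean one for $2\le t\le T$, and set $V_1=V_{T+1}=1$. Then $EV_t^2=\Theta_t$, so $\Theta_t^{d_{t-1}d_t}=EV_t^{d_{t-1}+d_t}$.

The law of $D$ is consequently a mixture of product laws with odds $\omega_t\kappa_tV_tV_{t+1}$. These lie in $[\ell_t/(4\Theta),\ 4\Theta^2u_t]$. Assumption 2 and model (1) hold with this range and an enlarged latent variable. ∎

### A.5 Proof of Theorem 4

Constants depend only on $T$ and $\eta$. In Steps 1–3 we condition on the first half of the sample and write $r(W)=\|\hat p(\cdot\mid W)-p(\cdot\mid W)\|_1\le2$.

**Step 1: accuracy of the working rates.** We first show that, on the parameter set used by the estimator, $(b_0,b_1)$ is a Lipschitz function of the law $q'B(b_1)+(1-q')B(b_0)$.

Under concealment, $b_{1t}=E[D_sD_t]/E[D_s]$ for $s\ne t$, and $E[D_s]\ge\eta^2$.

In the two-sided case we use the classical moment formulas. Put $\Delta_t=b_{1t}-b_{0t}$. For $s\ne t$ the covariance is $C_{st}=q'(1-q')\Delta_s\Delta_t\ge\eta^3/2$, and
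$$\frac{E\prod_{t=1}^3(D_t-ED_t)}{(C_{12}C_{13}C_{23})^{1/2}}=\frac{1-2q'}{\{q'(1-q')\}^{1/2}}.$$
The right side has derivative at most $-4$, so $q'$ is Lipschitz in the law. For distinct $s,s',t$,
$$\Delta_t^2=\frac{C_{st}C_{s't}}{C_{ss'}\,q'(1-q')},\qquad b_{0t}=ED_t-q'\Delta_t .$$
Since $\Delta_t\ge\eta$, the claim follows.

By (5), $p(\cdot\mid W)$ is within $2T\varepsilon$ in $\ell_1$ of the admissible mixture $qB(d_1)+(1-q)B(d_0)$. The fitted mixture, which can be chosen measurably, is therefore within $2(r+2T\varepsilon)$ of that mixture. Hence
$$|b_{gt}-d^*_{gt}|\le C(\varepsilon+r).$$

**Step 2: bias of the imputed label.** The polynomial (6) is multilinear. By Assumption 2, $E[\tilde G\mid G,W,U]$ is the same polynomial evaluated at $\bar\xi_t=E[\xi_t\mid G,W,U]$. These values satisfy
$$|\bar\xi_t|\le1/\eta,\qquad|1-\bar\xi_t|\le1/\eta,\qquad|\bar\xi_t-G|\le C(\varepsilon+r).$$

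Suppose $G=0$. Under concealment, $\tilde G=0$. In the two-sided case, every term of (6) contains at least $j=k$ small factors $\bar\xi_t$.

Suppose $G=1$. The terms over all $S$ sum to one, so $1-\tilde G$ is the sum over $|S|<j$. Each such term contains at least $T-j+1\ge k$ small factors $1-\bar\xi_t$.

In all cases,
$$|E[\tilde G\mid W]-q(W)|\le C(\varepsilon+r)^k. \tag{A4}$$

Now take $\hat p=p$. Then $r=0$, and $E[\tilde G\mid W]$ depends only on the observed law. Any two compatible functions $q,q'$ therefore differ by at most $C\varepsilon^k$. Both lie in $[\eta,1-\eta]$, so Lemma 1 proves the upper bound in (a). This argument does not use Assumption 3.

**Step 3: estimation error.** Since $\tilde G$ is bounded, (A4) gives $|\hat q-q|\le C(r+\varepsilon^k)$. Put $e_{11}=e_1$ and $e_{10}=1-e_1$. All true and estimated cell masses are at least $\eta^2$. Hence, at each $x$,
$$|\hat m_z-m_z|+|\hat e_{1z}-e_{1z}|\le C\sum_{z',y}\big\{|\hat f_{z'y}-f_{z'y}|+r(x,z',y)+\varepsilon^k\big\}. \tag{A5}$$
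Because $f_{zy}\ge\eta$, the unconditional mean square of the right side is at most $C(s_n^2+\varepsilon^{2k})$.

Let $I$ range over the indicators of the allowable strata. Collect the bounded variables
$$\tilde G,\quad\tilde GY,\quad(1-\tilde G)Y,\quad(1-\tilde G)I,\quad(1-\tilde G)IZ,\quad\tilde GI\psi_0,\quad\tilde GI\psi_1$$
in a vector $V$. Let $v^*$ be the expectation of the same vector with $G$ in place of $\tilde G$ and $m_z$ in place of $\psi_z$.

Before truncation, $\hat\theta=F(\bar V)$ for a rational function $F$ with $F(v^*)=\theta$. The denominators of its component ratios are at least $\eta^2$ at $v^*$. So $F$ is Lipschitz on a ball of fixed radius around $v^*$. Outside that ball, $|\hat\theta-\theta|\le2$. It follows that $|\hat\theta-\theta|\le C\|\bar V-v^*\|$ always.

The sampling error of $\bar V$ has expectation at most $Cn^{-1/2}$. Its bias has two sources.

First, replacing $\tilde G$ by $G$ changes each mean by at most $CE(\varepsilon+r)^k$, by (A4). Since $k\ge2$ and $r\le2$, this averages to at most $C(\varepsilon^k+s_n^2)$.

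Second,
$$E[GI(\psi_z-m_z)]=E\big[GI\,(e_{1z}/\hat e_{1z}-1)(m_z-\hat m_z)\big],$$
whose absolute value averages to at most $C(s_n^2+\varepsilon^{2k})$ by (A5). This proves (b).

**Step 4: lower bounds.** Suppose $\varepsilon>0$, and put $\beta=3/4$. Under concealment, let $\alpha=0$ and $x=0\in\mathbb R^T$. In the two-sided case, let $\alpha=1/4$, and let $x$ have $\lfloor T/2\rfloor$ coordinates equal to $\beta$ and the rest equal to $\alpha$.

In cell $(1,1)$ of the test population, assign the minority and the reference group the report measures
$$Q_1=\tfrac14B(\beta\mathbf 1)+\delta B(x),\qquad Q_0=\tfrac34B(\alpha\mathbf 1)-\delta B(x),\qquad|\delta|\le\delta_0(1+2/\varepsilon)^{-k}.$$
Their sum does not depend on $\delta$, while the minority mass is $1/4+\delta$. In the other cells, use independent reports with probabilities $\beta$ and $\alpha$.

To verify that these laws belong to the model, use the identity
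$$\mathrm{Bern}(x_t)=\sum_\pm\tfrac12\{1\pm2(x_t-\beta)/\varepsilon\}\,\mathrm{Bern}(\beta\pm\varepsilon/2).$$
The vector $x$ differs from $\beta\mathbf 1$ in $k$ coordinates. So $B(x)$ is a signed combination of product laws with means $\beta\pm\varepsilon/2$, with coefficients at most $2^{-T}(1+2/\varepsilon)^k$ in absolute value. For $B(\beta\mathbf 1)$, every coefficient is $2^{-T}$. Hence $Q_1$ is a nonnegative combination of these product laws.

In the two-sided case the same argument applies to $Q_0$, because $x$ differs from $\alpha\mathbf 1$ in at most $k$ coordinates. Under concealment, $Q_0$ is a positive multiple of $B(0)$.

Within each group, the reporting probabilities thus vary over intervals of length at most $\varepsilon$. The intervals for the two groups are at least $1/4$ apart, and $1/8\le q\le3/8$. Condition (5) and Assumption 3 hold, and potential outcomes can be added as in A.1.

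By Lemma 2, these observationally identical laws include two whose values of $\theta$ differ by at least $c\varepsilon^k$. This proves the lower bound in (a), and forces worst-case error at least $c\varepsilon^k/2$ for every estimator.

Finally, take the test population with $s=1/4\pm c'n^{-1/2}$ and no latent heterogeneity. Even with $G$ observed, the Kullback–Leibler divergence between the two samples is at most $Cc'^2$. For small $c'$, Le Cam's two-point bound and Lemma 2 give worst-case error at least $cn^{-1/2}$. The larger of the two lower bounds is at least half their sum, which proves (c). ∎

### A.6 Proof of Corollary 2

For the label (7), $E[\tilde G\mid W]=q^\circ$, where $q^\circ=v+H$. By (A3) and $q\le1/2$,
$$|q^\circ-q|\le\rho\min\{q,1-q\}.$$
So $q^\circ$ lies in the truncation range. Moreover, the pair $(q,q^\circ)$ satisfies the hypothesis of Lemma 1 with $r=\rho/(2-\rho)$. Hence $|\theta(q^\circ)-\theta(q)|\le4\rho/(2-\rho)$.

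Repeat Step 3 of A.5 with all population quantities defined from $q^\circ$. The first source of bias vanishes, and the second is $O_P(s_n^2)=o_P(n^{-1/2})$. The vector $V$ is bounded and converges in mean square to a fixed limit. Sample splitting, the central limit theorem and the delta method then give
$$\sqrt n\,\{\hat\theta-\theta(q^\circ)\}/\hat\sigma\to N(0,1).$$
The triangle inequality gives the stated coverage. ∎
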